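\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\Yt}{\tilde{Y}}
\newcommand{\eps}{\epsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Minimax Learning from Multiple Corrupted Sources\\ with Uncertain Noise Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider binary classification from several samples with noisy labels, when the vector of noise levels is known only to lie in a given set. For every such set, we construct data-dependent weights and prove a generalization error bound in terms of a minimum energy of the set. A matching lower bound determines the minimax excess risk of every VC class up to universal constants, for all sample sizes and at every high confidence level. The bound is also sharp for kernel classes. For known noise, we sharpen the bound of Scott and Zhang (2019) by an unbounded factor and identify the optimal signal-to-noise ratio of a source. We then treat unknown class priors and learning from uncertain label proportions, and give a necessary and sufficient condition for universal consistency.
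\end{abstract}

\section{INTRODUCTION}

We consider a learner who must build a binary classifier from $N$ independent samples, each labeled through its own class-conditional noise process. If the noise proportions are known, the samples can be weighted by their signal-to-noise ratios, and \citet{sz19} bound the generalization error of the resulting weighted empirical risk. Usually less is known. Each annotator's error rate may be known to lie in an interval, or at least ten of a thousand annotators may be known to be competent. We represent such knowledge by an arbitrary set $\Theta$ of possible noise profiles, and determine for every $\Theta$ the best achievable error up to a constant factor. The optimal rate is attained by a weighted empirical criterion whose weights are learned from the corrupted data alone.

The same analysis covers sources with unknown class priors, and learning from label proportions (LLP) when the proportions are themselves uncertain.

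\subsection{Related Work and Contributions}

The closest work is \citet{sz19}, which builds on the corrected losses of \citet{natarajan} and \citet{rooyen}. It was extended to mutual contamination models and more general function classes by \citet{sz20}, and to multiclass problems by \citet{zws}. These papers prove upper bounds. Their weights are computed from noise or label proportions supplied to the learner.

Several papers treat sources of unknown quality. \citet{kl} learn source weights with the help of a trusted sample. \citet{khetan} alternate between fitting a classifier and estimating the annotators' noise. Their guarantee assumes a classifier with error at most $1/4$ and at least order $N\log N$ labels. \citet{hk} show, in a different multi-source model, that oracle rates need not be attainable without side information. Relative to these works, our contribution is a pair of matching bounds for \emph{arbitrary} side information on the noise levels (Theorems \ref{thm:main} and \ref{thm:lower}). They require no trusted data, no assumption on the clean distribution, and no lower bound on the sample sizes.

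The energy we use is the second moment familiar from signal detection \citep{is,abdl}; see \citet{apv} for recent lower bounds for general signal sets. We make no claim about detection itself. Our problem is to pass from detecting that the labels carry a signal to finding weights that estimate it uniformly over a function class, without logarithmic losses. The tools we borrow include mixture betting \citep{cover}, generic chaining \citep{talagrand}, disambiguation of partial concepts \citep{ahhm}, and Talagrand's method for lower tails of partition functions \citep[see][]{ch}.

\subsection{Notation and Terminology}

The letters $C,c$ denote positive constants, universal unless stated otherwise, and $\asymp$ denotes equality up to such constants. The variables $\xi_1,\xi_2,\dots$ are independent uniform signs. Function classes are pointwise separable, so that suprema are measurable.

Let $P$ be a distribution on $\sX\times\{-1,1\}$. The \emph{correlation} of a bounded function $g$ is $\nu(g)=\E_P[Yg(X)]$. A $\{-1,1\}$-valued $g$ has 0-1 risk $(1-\nu(g))/2$. For an $L$-Lipschitz margin loss $\varphi$, put
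\[
\varphi_e(z)=\tfrac12(\varphi(-z)+\varphi(z)),\qquad \varphi_o(z)=\tfrac12(\varphi(-z)-\varphi(z)).
\]
As in \citet{patrini}, the risk involves the labels only through a correlation:
\[
\sE_P(f):=\E\,\varphi(Yf(X))=\E\,\varphi_e(f(X))-\nu(\varphi_o\circ f).
\]

A class $\sG$ of functions $\sX\to[-1,1]$ has \emph{complexity} $d\ge1$ if, for all finite sequences $x_l\in\sX$ and $c_l\in\R$,
\begin{equation}\label{eq:cx}
\E\sup_{g\in\sG}\Big|\sum_l\xi_lc_lg(x_l)\Big|\le\Big(d\sum_lc_l^2\Big)^{1/2}.
\end{equation}
This is a version of condition (SR) of \citet{sz20}. By Dudley's entropy bound, a class of classifiers with VC dimension $m\ge1$ has complexity $Cm$. Let $k$ be a positive definite kernel with $k(x,x)\le K^2$, and $B_k(R)$ the ball of radius $R$ in its Hilbert space. By the contraction principle, the classes
\begin{equation}\label{eq:kclasses}
\Big\{\frac{\varphi_o\circ f}{KRL}:f\in B_k(R)\Big\},\qquad
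\Big\{\frac{\varphi_e\circ f-\varphi(0)}{KRL}:f\in B_k(R)\Big\}
\end{equation}
have complexity $4$.

\subsection{Outline}

Sec.~\ref{sec:mult} states the upper and lower bounds. Sec.~\ref{sec:llp} treats LLP, and Sec.~\ref{sec:rules} derives excess risk and consistency results. Limitations are discussed in Sec.~\ref{sec:disc}, and the proofs are in Sec.~\ref{sec:proofs}.

\section{LEARNING FROM MULTIPLE CORRUPTED SOURCES}\label{sec:mult}

Source $i$ supplies $n_i$ pairs $(X_{ij},\Yt_{ij})$. Each is obtained by drawing $(X,Y)\sim P$ and flipping a label $\pm1$ with probability $\rho_i^\pm$. All $n=\sum_in_i$ pairs are independent. Define
\[
\theta_i=1-\rho_i^+-\rho_i^-,\qquad b_i=\rho_i^--\rho_i^+,\qquad v_i=1-|b_i|,
\]
so that $\E[\Yt\mid X,Y]=b_i+\theta_iY$. We call $\theta_i$ the \emph{reliability} and $b_i$ the \emph{bias} of the source. We assume $v_i>0$ and $\theta_i\ge0$, which allows useless sources. Necessarily $\theta_i\le v_i$. Write
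\begin{equation}\label{eq:ip}
\ip{\theta}{\theta'}=\sum_{i=1}^N\frac{n_i\theta_i\theta_i'}{v_i},\qquad\|\theta\|^2=\ip\theta\theta .
\end{equation}

\subsection{Learning with Known Noise Proportions}

With optimal weights, Theorem 2 of \citet{sz19} estimates $\sE_P$ uniformly over $B_k(R)$ with error of order
\begin{equation}\label{eq:old}
KRL\sqrt{\frac{\log(e/\delta)}{\sum_in_i\theta_i^2/(1+|b_i|)^2}}.
\end{equation}
We begin by improving this benchmark. Centering the labels, which amounts to the label-dependent costs of \citet{natarajan}, gives the unbiased estimate
\[
\widehat\sE(f)=\frac1n\sum_{i,j}\varphi_e(f(X_{ij}))-\frac1{\|\theta\|^2}\sum_{i,j}\frac{\theta_i}{v_i}(\Yt_{ij}-b_i)\,\varphi_o(f(X_{ij})).
\]

\begin{thm}\label{thm:known}
Let $\delta\in(0,1)$ and $\|\theta\|^2\ge\log(e/\delta)$. With probability at least $1-\delta$,
\[
\sup_{f\in B_k(R)}|\widehat\sE(f)-\sE_P(f)|\le CKRL\sqrt{\frac{\log(e/\delta)}{\sum_in_i\theta_i^2/(1-|b_i|)}}.
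\]
\end{thm}

If $\|\theta\|^2<\log(e/\delta)$, the constant estimate $\varphi(0)$ satisfies the same bound. The bound is never of larger order than \eqref{eq:old}. It shows that, at a fixed reliability, asymmetry of the noise \emph{helps}. If $\rho_i^-=0$, source $i$ contributes $n_i\theta_i$ to the denominator, against order $n_i\theta_i^2$ in \eqref{eq:old}. For a single positive-unlabeled source, this dependence is known from \citet{coudray}.

\subsection{Learning with Uncertain Noise Proportions}

Now suppose that the learner knows the biases (zero for symmetric noise), but knows about $\theta$ only that it belongs to a nonempty compact set $\Theta\subseteq\prod_i[0,v_i]$. Define
\begin{equation}\label{eq:radius}
\Phi(\lambda)=\min_\mu\ \log\iint e^{\lambda\ip{\vt}{\vt'}}\,d\mu(\vt)\,d\mu(\vt'),
\qquad
r_\Theta(t)=\inf\{\eps>0:\Phi(\eps^2)\ge t\},
\end{equation}
where $\mu$ ranges over probability measures on $\Theta$ and $\inf\emptyset=\infty$. We call the double integral the \emph{energy} of $\mu$. The minimum exists by compactness. Since $0\le\ip{\vt}{\vt'}\le n$, the function $\Phi$ is nondecreasing and $n$-Lipschitz, with $\Phi(0)=0$. Together with Jensen's inequality this gives, for $q\ge1$,
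\begin{equation}\label{eq:scale}
\Phi(q\lambda)\ge q\Phi(\lambda),\qquad r_\Theta(qt)\le\sqrt q\,r_\Theta(t),\qquad r_\Theta(t)\ge\sqrt{t/n}.
\end{equation}

Halving $\theta$ and doubling $\E[Y\mid X]$ leaves the distribution of the data unchanged. In general, therefore, $\nu$ can be recovered only up to a positive factor. This factor has no effect on which function maximizes the correlation. Our main result is the following.

\begin{thm}\label{thm:main}
Let $\sG$ have complexity $d$ and let $\delta\in(0,1)$. For every $\Theta$ there is a randomized procedure that computes coefficients $a_{ij}\in[-1,1]$ from the corrupted samples, with the following property. For every $P$ and every $\theta\in\Theta$, with probability at least $1-\delta$, the estimate $\widehat\nu(g)=\sum_{i,j}a_{ij}g(X_{ij})$ satisfies
\begin{equation}\label{eq:main}
\inf_{\kappa>0}\ \sup_{g\in\sG}\Big|\frac{\widehat\nu(g)}\kappa-\nu(g)\Big|\le C\,r_\Theta\big(d+\log(1/\delta)\big).
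\end{equation}
In the kernel setting, the coefficients can be computed so that, with probability at least $1-\delta$,
\begin{equation}\label{eq:mainkernel}
\inf_{\kappa>0}\ \sup_{f\in B_k(R)}\Big|\sum_{i,j}\Big[\frac{\varphi_e(f(X_{ij}))}n-\frac{a_{ij}\varphi_o(f(X_{ij}))}\kappa\Big]-\sE_P(f)\Big|\le CKRL\,r_\Theta\big(\log(e/\delta)\big).
\end{equation}
\end{thm}

To interpret the bound, we evaluate $r_\Theta$ in some examples.

\begin{prop}\label{prop:ex}
Let $t\ge1$.
\begin{enumerate}
\item[(a)] If $\Theta$ is convex, then $r_\Theta(t)=\sqrt t/\min_\Theta\|\theta\|$.
\item[(b)] If $\Theta$ is a union of $M$ compact convex sets, then $r_\Theta(t)\le\sqrt{t+2\log M}/\min_\Theta\|\theta\|$.
\item[(c)] Let $n_i=n_0$ and $b_i=0$ for all $i$. If $\Theta$ consists of all profiles in which at least $s\ge1$ sources have reliability at least $\theta_0>0$, then
\[
r_\Theta(t)^2\asymp\frac1{n_0\theta_0^2}\Big[\frac ts+\log\Big(1+\frac{Nt}{s^2}\Big)\Big].
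\]
\end{enumerate}
\end{prop}

For a singleton, (a) gives the rate of Theorem \ref{thm:known}. In (c), an oracle that names the reliable sources has only the term $t/s$ in the bracket. Weights $w_i\ge0$ fixed in advance lead instead to the squared bound $t\sum_iw_i^2/(n_0(\sum_iw_i\theta_i)^2)$. In the worst case over $\Theta$, this replaces the bracket by at least $Nt/s^2$. With a single reliable source, learning the weights thus reduces $Nt$ to order $t+\log N$. The logarithm in (c) has the form familiar from sparse detection \citep{baraud}.

{\bf The procedure in outline.} The observations are split at random into three parts. The features in the first part are used to build test functions at a range of scales. On the second part, each test function is used to bet on the labels, with stakes averaged over a minimizer in \eqref{eq:radius}. Among the test functions that win enough, we choose one at the largest scale. Its stakes become the weights on the third part.

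\subsection{A Matching Lower Bound}

\begin{thm}\label{thm:lower}
Suppose $\sG$ realizes all $2^m$ patterns of values $\pm1$ on some $m\ge1$ points, and let $0<\delta\le1/64$. For every $\Theta$ and every randomized learner with output $\widehat g:\sX\to[-1,1]$, there are $\theta\in\Theta$ and $P$, with $X$ uniform on those points, such that with probability greater than $\delta$,
\[
\sup_{g\in\sG}\nu(g)-\nu(\widehat g)\ge\frac1{32}\min\Big\{1,\ r_\Theta\big(m+\log(1/\delta)\big)\Big\}.
\]
\end{thm}

Maximizing an estimate of $\nu$ loses at most twice the left side of \eqref{eq:main}. Hence \eqref{eq:main} cannot be improved by any estimator, for any VC class, whenever $r_\Theta\le1$.

For kernels, suppose that $k(x_0,x_0)=K^2$ for some $x_0$ and that $H:=\max_{|z|\le KR}|\varphi_o(z)|>0$. Apply the theorem to $\{\varphi_o\circ f/H:f\in B_k(R)\}$ with $m=1$. The law of $X$ is then fixed, so estimating $\sE_P$ is the same as estimating $\nu$. No estimator can therefore guarantee uniform error below $cH\min\{1,r_\Theta(\log(e/\delta))\}$. The ratio $KRL/H$ does not depend on the sources or on $\delta$, and it is at most $2$ for the hinge and logistic losses. In this sense both Theorem \ref{thm:known} and \eqref{eq:mainkernel} are optimal.

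\subsection{Learning with Unknown Biases and Varying Class Priors}\label{sec:ber}

Now let the clean distribution of source $i$ have class prior $\pi_i$ and class-conditional distributions $P_+,P_-$ common to all sources. Neither $\pi_i$ nor $\rho_i^\pm$ is known. The balanced error rate (BER) of a classifier $g$ is $(1-\nu_\pm(g))/2$, where
\[
\nu_\pm(g)=\tfrac12\big(\E_{P_+}g-\E_{P_-}g\big).
\]
Its minimizer is unaffected by the noise \citep{menon}. In this setting we redefine
\[
\theta_i=4\pi_i(1-\pi_i)(1-\rho_i^+-\rho_i^-),\qquad v_i=1,
\]
and again assume that $\theta$ lies in a known compact set $\Theta\subseteq[0,1]^N$.

\begin{thm}\label{thm:ber}
Let $p\in(0,\frac12]$ be known, and assume $n_i\ge2$ and $\pi_i\in[p,1-p]$ for all $i$. There is a procedure for which \eqref{eq:main} holds with probability at least $1-\delta$, with $\nu_\pm$ in place of $\nu$ and with $C$ depending only on $p$. If $m\ge2$, the lower bound of Theorem \ref{thm:lower} holds for $\nu_\pm$ in this model, with $\lfloor m/2\rfloor$ in place of $m$.
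\end{thm}

\section{LEARNING FROM LABEL PROPORTIONS}\label{sec:llp}

We use the paired-bag model of \citet{sz19}. Pair $i$ contains $n_i$ independent instances. Each falls in bag $+$ or bag $-$ with equal probability, and is then drawn from $\gamma_i^\pm P_++(1-\gamma_i^\pm)P_-$, where $\gamma_i^+\ge\gamma_i^-$. The pairs are independent. Our learner is not given the proportions. It knows which bag of each pair is bag $+$, and that the gaps $\theta_i=\gamma_i^+-\gamma_i^-$ form a vector in a compact set $\Theta\subseteq[0,1]^N$. Set $v_i=1$.

\begin{thm}\label{thm:llp}
Suppose the overall positive fraction $\sum_in_i(\gamma_i^++\gamma_i^-)/(2n)$ lies in $[p,1-p]$ for a known $p\in(0,\frac12]$. Then both conclusions of Theorem \ref{thm:ber} hold in this model, for all $n_i\ge1$.
\end{thm}

For known gaps the rate is proportional to $(\sum_in_i(\gamma_i^+-\gamma_i^-)^2)^{-1/2}$, as in \citet{sz19}. Proposition \ref{prop:ex}(c) gives the rate when only some unidentified pairs have a substantial gap.

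\section{DISCRIMINATION RULES}\label{sec:rules}

We return to sources with a common clean distribution. The natural rule maximizes $\widehat\nu$ over $\sG$, which is a weighted empirical risk minimization and does not involve $\kappa$.

\subsection{Minimax Excess Risk}

The correlation of this rule is within twice the left side of \eqref{eq:main} of the best in $\sG$. Theorems \ref{thm:main} and \ref{thm:lower}, with \eqref{eq:scale}, therefore give the following.

\begin{cor}\label{cor:vc}
Let $\sG$ be any class of classifiers with VC dimension $m\ge1$, and let $0<\delta\le1/64$. The smallest excess 0-1 risk relative to $\sG$ that can be guaranteed with probability $1-\delta$, for all $P$ and all $\theta\in\Theta$, is
\[
\asymp\ \min\big\{1,\ r_\Theta(m+\log(1/\delta))\big\}.
\]
\end{cor}

In the kernel setting, the rule has excess risk at most $CKRL\,r_\Theta(\log(e/\delta))$ whenever $\varphi_e$ is constant on $[-KR,KR]$. This includes the ramp and sigmoid losses, and the hinge loss if $KR\le1$.

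\subsection{Consistency}

Consider a sequence of problems indexed by $l$, each with its own number of sources, sample sizes, biases and set $\Theta_l$.

\begin{thm}\label{thm:cons}
Let $\sX$ be a Euclidean space. There is a rule whose 0-1 risk converges in probability to the Bayes risk for every $P$, uniformly over $\theta\in\Theta_l$, if and only if $r_{\Theta_l}(1)\to0$.
\end{thm}

For known noise the condition reads $\sum_in_i\theta_i^2/(1-|b_i|)\to\infty$. The reliabilities need not be bounded away from zero.

\section{DISCUSSION}\label{sec:disc}

The radius $r_\Theta$ measures, up to constants, the value of any prior knowledge about the reliabilities. Our results are statistical: the procedure searches exponentially many test functions, and we have not optimized constants. It takes $\Theta$ as an input. For losses whose even part is not constant, \eqref{eq:mainkernel} leaves one scalar undetermined, and in general that scalar is not identifiable. Efficient algorithms for structured $\Theta$, and an extension to several classes, are left open.

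\section{PROOFS}\label{sec:proofs}

Theorem \ref{thm:main} and the upper bounds in Theorems \ref{thm:ber} and \ref{thm:llp} follow from one master theorem. We start with three general lemmas.

\begin{lemma}\label{lem:dev}
Let $(X_s,U_s)$ be independent, with $|U_s|\le2$ and $\sum_s\E U_s^2\le Q$. Let $\sG$ have complexity $d\le t$. With probability at least $1-e^{-t}$,
\[
Z:=\sup_{g\in\sG}\Big|\sum_s\big(U_sg(X_s)-\E U_sg(X_s)\big)\Big|\le C(\sqrt{tQ}+t).
\]
\end{lemma}
\begin{proof}
Symmetrization and \eqref{eq:cx} give $\E Z\le2\sqrt{dQ}$. For independent summands bounded by $2$ with total variance at most $Q$, Talagrand's inequality \citep[Theorem 4]{massart} states that $Z\le2\E Z+C(\sqrt{tQ}+t)$ with probability at least $1-e^{-t}$.
\end{proof}

The next lemma rests on the classical optimality condition for an equilibrium measure.

\begin{lemma}\label{lem:eq}
Let $\mu$ attain $\Phi(\lambda)=T\ge1$. For every $\theta\in\Theta$ there is $\tau\ge T/2$ such that $\mu\{\vt:\lambda\ip\theta\vt\ge\tau\}\ge e^{-2\tau}$.
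\end{lemma}
\begin{proof}
The energy of $(1-\alpha)\mu+\alpha\delta_\theta$ has nonnegative derivative at $\alpha=0$. Hence $\int e^{\lambda\ip\theta\vt}d\mu(\vt)\ge e^T$. If no such $\tau$ existed, this integral would be at most $e^{T/2}+\int_{T/2}^\infty e^\tau e^{-2\tau}d\tau=e^{T/2}+e^{-T/2}<e^T$.
\end{proof}

The third lemma is a form of Talagrand's lower tail argument. We use the convex property $(\tau)$ of \citet{maurey}: for convex $F:\R^n\to\R$,
\begin{equation}\label{eq:maurey}
\E e^{-F(\xi)}\cdot\E\exp\Big(\inf_{z}\big\{F(z)+|z-\xi|^2/16\big\}\Big)\le1.
\end{equation}

\begin{lemma}\label{lem:neg}
Let $\mu$ be a probability measure on $[0,\frac12]^n$, and put
\[
Z=\int\prod_s(1+c_s\xi_s)\,d\mu(c),\qquad \Xi=\iint e^{\frac94c\cdot c'}d\mu(c)\,d\mu(c').
\]
Then $\E Z^2\le\Xi$ and $\E Z^{-1}\le\Xi^4$.
\end{lemma}
\begin{proof}
We have $\E\prod_s(1+c_s\xi_s)(1+c_s'\xi_s)\le e^{c\cdot c'}$, which gives the first claim. Next, $Z=e^{F(\xi)}$ for the convex function
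\[
F(y)=\log\int\exp\Big(\sum_s\big[y_s\operatorname{artanh}c_s+\tfrac12\log(1-c_s^2)\big]\Big)d\mu(c).
\]
Let $\Gamma=|\nabla F|^2$, and let $\mu_y$ be the probability measure with density proportional to the integrand. Since $0\le\operatorname{artanh}c_s\le1.1c_s$, we have $\Gamma(y)\le\frac54\iint c\cdot c'\,d\mu_y\,d\mu_y$. By Jensen's inequality,
\[
\E e^{2F+\Gamma}\le\E\iint e^{\frac54c\cdot c'}\prod_s(1+c_s\xi_s)(1+c_s'\xi_s)\,d\mu\,d\mu\le\Xi .
\]
Because $F=\frac19(F-4\Gamma)+\frac49(2F+\Gamma)$, H\"older's inequality gives $1=\E e^F\le(\E e^{F-4\Gamma})^{1/9}\,\Xi^{4/9}$. By convexity, the infimum in \eqref{eq:maurey} is at least $F(\xi)-4\Gamma(\xi)$. Thus $\E e^{-F}\le1/\E e^{F-4\Gamma}\le\Xi^4$.
\end{proof}

To bound $\Xi$ we will use
\begin{equation}\label{eq:elem}
e^{9z/4}\le1+4z\qquad(0\le z\le\tfrac14).
\end{equation}

\subsection{The Master Theorem}

Let $(X_s,W_s)\in\sX\times\{-1,0,1\}$, $s=1,\dots,n$, be independent, and let $\bar P$ be the average of the laws of the $X_s$. Let $v_s\in(0,1]$, a constant $\Lambda\ge1$, and a compact set $\Theta\subseteq\prod_s[0,v_s]$ be known. Define $r_\Theta$ using $\ip{\theta}{\theta'}=\sum_s\theta_s\theta_s'/v_s$. We assume the following, for some distribution $P$ on $\sX\times\{-1,1\}$ and some $\theta\in\Theta$.
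\begin{enumerate}
\item[(M1)] The law of $(X_s,W_s)$ is $\theta_sP+(1-\theta_s)Q_s$, where $Q_s$ is invariant under $(x,w)\mapsto(x,-w)$.
\item[(M2)] For all measurable $A$, we have $\Pr(X_s\in A,W_s\ne0)\le\Lambda v_s\bar P(A)$ and $P(X\in A)\le\Lambda\bar P(A)$.
\end{enumerate}
We realize the mixture in (M1) with hidden independent coins, and call $s$ \emph{clean} if its observation was drawn from $P$.

\begin{thm}\label{thm:master}
Let $\sG$ have complexity $d$ and let $\delta\in(0,1)$. There is a randomized procedure computing weights $\widehat w_s\in[0,1]$ such that, under (M1) and (M2), the estimate $\widehat\nu(g)=\sum_s\widehat w_sW_sg(X_s)$ satisfies \eqref{eq:main} with probability at least $1-\delta$. The constant depends only on $\Lambda$.
\end{thm}

Until the end of its proof, constants may depend on $\Lambda$. We may assume $\sG=-\sG$ and $0\in\sG$, since this does not change \eqref{eq:cx}. Fix $t\ge\max\{d,4\}$ and put $\eps=r_\Theta(t)$, so that $n\eps^2\ge t$. We will obtain error $C\eps$ with failure probability $Ce^{-t/2}$. Taking $t$ to be a large multiple of $d+\log(1/\delta)$ and using \eqref{eq:scale} then proves the theorem.

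If $\eps>1/8$, zero weights suffice. Otherwise define the \emph{levels}
\[
\eps_j=2^j\eps,\qquad t_j=4^jt,\qquad j=0,\dots,J,
\]
where $J$ is determined by $\eps_J\in(\frac1{16},\frac18]$. By \eqref{eq:scale}, $\Phi(\eps_j^2)\ge t_j$. Assign each index independently and uniformly to one of three sets $S_0,S_1,S_2$. Put
\[
\|u\|_0^2=\frac1n\sum_{s\in S_0}u(X_s)^2,\qquad\sU=\sG-\sG,\qquad\phi(z)=\min\{z^2,|z|\}.
\]
The next two lemmas build test functions from $S_0$.

\begin{lemma}\label{lem:comp}
With probability at least $1-Ce^{-t}$, for all $u\in\sU$ and $\lambda>0$,
\[
\int\phi(\lambda u)\,d\bar P\le C\big(\lambda^2\|u\|_0^2+(\lambda\eps)^{3/2}\big),\qquad\int|u|\,d\bar P\le C(\|u\|_0+\eps).
\]
\end{lemma}
\begin{proof}
Fix $\beta=2^{-i}\in[\eps,1]$. For $s\notin S_0$, replace $X_s$ by a dummy point at which all functions vanish.

\emph{Counting.} Given $2n$ points $x_l$, associate with $u\in\sU$ the partial labeling equal to $1$ where $|u|>2\beta$, equal to $0$ where $|u|\le\beta$, and undefined elsewhere. Suppose these labelings shatter $V$ indices, meaning that they realize all binary patterns on them. Summing over those indices and using contraction,
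\[
V\beta/2\le\E\sup_u\sum_l\xi_l\big(|u(x_l)|-\tfrac32\beta\big)\le2\sqrt{dV}.
\]
Hence $V\le16d/\beta^2\le16n(\eps/\beta)^2$.

We complete the partial labelings by the halving argument of \citet{ahhm}. Let $\operatorname{sh}(\mathcal C)$ be the number of index sets shattered by a class $\mathcal C$; it is positive exactly when $\mathcal C$ is nonempty. If $\mathcal C_0,\mathcal C_1$ are the subclasses with label $0$ and $1$ at an index $l$, then $\operatorname{sh}(\mathcal C_0)+\operatorname{sh}(\mathcal C_1)\le\operatorname{sh}(\mathcal C)$. Indeed, neither subclass shatters a set containing $l$, and adding $l$ to a set shattered by both gives a set shattered by $\mathcal C$. To complete a target labeling, scan the indices, each time guessing the label whose subclass of the current class has the larger count, with ties going to $0$. If the target has the opposite label, correct the guess and pass to the corresponding subclass. Each correction at least halves the count, and the positions of the corrections determine the completion.

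For any $V\ge0$, a set of size $2n$ has at most $\exp(Cn(V/n)^{7/8})$ subsets of size at most $V$. Applied once, this bounds the number of corrections by $Cn(\eps/\beta)^{7/4}$. Applied again, it bounds the number of completions by $\exp(C_1n(\eps/\beta)^{3/2})$, since $49/32\ge3/2$. So there is a family $\mathcal I$ of at most that many index sets such that each $u$ has an $I\in\mathcal I$ with
\[
\{l:|u(x_l)|>2\beta\}\subseteq I\subseteq\{l:|u(x_l)|>\beta\}.
\]

\emph{Symmetrization.} Let $q=(C_1+1)n(\eps/\beta)^{3/2}$, and note that $n(\eps/\beta)^{3/2}\ge n\eps^2/\beta^2\ge4^it$. Let $N_u$ count the sample points with $|u|>\beta$. Let $N_u'$ count the points with $|u|>2\beta$ in an independent copy of the sample, so that $\E N'_u=\frac n3\bar P(|u|>2\beta)$.

Suppose some $u$ has $\E N_u'>8(N_u+q)$. By Chebyshev's inequality, $N_u'>4(N_u+q)$ with conditional probability at least $1/2$. In that case some $I\in\mathcal I$ has $h$ elements in the sample and $h'>4(h+q)$ elements in the copy, whence $(3/2)^{h'}2^{-h}\ge e^q$. Now swap each point with its copy independently with probability $1/2$. For a fixed $I$ we have $\E(3/2)^{h'}2^{-h}\le1$, since each pair contributes a factor $1$ or $3/4$. Our supposition thus has probability at most $2e^{-q}\max|\mathcal I|\le2e^{-4^it}$.

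\emph{Integration.} Sum over $i$. With probability at least $1-Ce^{-t}$, for all $u\in\sU$ and $z>0$,
\[
\bar P(|u|>4z)\le C\Big[\frac1n\#\{s\in S_0:|u(X_s)|>z\}+(\eps/z)^{3/2}\Big].
\]
This is trivial for $z<\eps$ or $z\ge1/2$, and otherwise follows by choosing $\beta\in[z,2z)$. Put $z=y/(4\lambda)$ and integrate against $\phi'(y)\,dy$. Since $\phi(y)\le y^2$ and $\int_0^\infty\phi'(y)y^{-3/2}dy=6$, the first claim follows. The second follows from $|y|\le1+\phi(y)$, with $\lambda=1/(\|u\|_0+\eps)$.
\end{proof}

\begin{lemma}\label{lem:probe}
From $(X_s)_{s\in S_0}$ one can construct sets $D_0\subseteq\dots\subseteq D_J$ of functions $\sX\to[-\frac14,\frac14]$, with $|D_j|\le e^{3t_j}$, such that on the event of Lemma \ref{lem:comp}:
\begin{enumerate}
\item[(i)] $\Lambda\int\psi^2d\bar P\le\eps_j^2/8$ for all $\psi\in D_j$;
\item[(ii)] if $\nu(\psi)<400\eps_j^2$ for all $j$ and all $\psi\in D_j$, then $\sup_{\sG}|\nu|\le C\eps$.
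\end{enumerate}
\end{lemma}
\begin{proof}
The majorizing measure theorem \citep[Theorem 2.4.1]{talagrand} gives, for every bounded subset $T$ of a Euclidean space, sets $T_i\subseteq T$ with $|T_i|\le2^{2^i}$ and
\[
\sup_{y\in T}\sum_{i\ge0}2^{i/2}\operatorname{dist}(y,T_i)\le C\,\E\sup_{y\in T}\gamma\cdot y,
\]
where $\gamma$ is a standard Gaussian vector. Apply it to $(\sG,\|\cdot\|_0)$. Conditioning on the $|\gamma_s|$ and using \eqref{eq:cx} bounds the right side by $C\sqrt d$. Keeping the indices $i=\lfloor\log_2t\rfloor+2j$, we obtain $\sG_j\subseteq\sG$ with
\begin{equation}\label{eq:chain}
|\sG_j|\le e^{t_j},\qquad\sup_{g\in\sG}\sum_{j\ge0}2^j\operatorname{dist}(g,\sG_j)\le C.
\end{equation}
Put $\sG_{-1}=\{0\}$. For $u\in\sG_j-\sG_{j-1}$ define
\[
\sigma_j(u)=\|u\|_0+2^{-j}\eps_j^{2/3},\qquad\lambda=c_0\eps_j/\sigma_j(u),
\]
and let $\psi_{j,u}$ be $\lambda u$ clipped to $[-\frac14,\frac14]$. Let $D_j$ consist of these functions for all levels up to $j$. Then $|D_j|\le(j+1)e^{2t_j}\le e^{3t_j}$.

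We have $\lambda\|u\|_0\le c_0\eps_j$ and $\lambda\eps\le c_0\eps_j^{4/3}$. For a small enough constant $c_0$, Lemma \ref{lem:comp} therefore gives $\Lambda\int\phi(\lambda u)\,d\bar P\le\eps_j^2/8$. Both $\psi_{j,u}^2$ and $|\lambda u-\psi_{j,u}|$ are at most $\phi(\lambda u)$. This proves (i), and with (M2) it gives $\lambda\nu(u)\le\nu(\psi_{j,u})+\eps_j^2/8$.

Under the hypothesis of (ii), it follows that $\nu(u)\le C\eps\,2^j\sigma_j(u)$. Given $g\in\sG$, let $g_j$ be a nearest point of $\sG_j$. By \eqref{eq:chain} and $\sum_{j\le J}\eps_j^{2/3}\le C$,
\[
\nu(g_J)=\sum_{j=0}^J\nu(g_j-g_{j-1})\le C\eps\sum_{j=0}^J\big(2^j\|g_j-g_{j-1}\|_0+\eps_j^{2/3}\big)\le C\eps.
\]
Finally, $\nu(g-g_J)\le\Lambda\int|g-g_J|\,d\bar P\le C(2^{-J}+\eps)\le C\eps$, because $2^{-J}<16\eps$. Since $\sG=-\sG$, (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:master}]
\emph{The procedure.} Let $\mu_j$ attain $\Phi(\eps_j^2)$. Draw independent signs $\xi_s$. For each level $j$ and each $\psi\in D_j$, define
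\[
V_s=W_s\psi(X_s)+\tfrac14\eps_j\sqrt{v_s}\,\xi_s,\qquad M_s(\vt)=\prod_{s'\in S_1,\ s'\le s}\Big(1+\frac{\vt_{s'}}{v_{s'}}V_{s'}\Big).
\]
Note that $|V_s|\le1/2$. Define the \emph{stakes} and the \emph{wealth} by
\[
w_s=\frac{\int(\vt_s/v_s)M_{s-1}(\vt)\,d\mu_j(\vt)}{\int M_{s-1}(\vt)\,d\mu_j(\vt)}\in[0,1],\qquad M=\int M_n\,d\mu_j=\prod_{s\in S_1}(1+w_sV_s).
\]
Call $(j,\psi)$ \emph{accepted} if $M\ge e^{10t_j}$. Choose an accepted pair with the largest $j$, and set $\widehat w_s=w_s\mathbf 1\{s\in S_2\}$. If no pair is accepted, use zero weights.

\emph{Step 1: the first split.} Lemma \ref{lem:eq} gives numbers $\tau_j\ge\Phi(\eps_j^2)/2\ge t_j/2$ such that $B_j=\{\vt:\eps_j^2\ip\theta\vt\ge\tau_j\}$ has $\mu_j(B_j)\ge e^{-2\tau_j}$. Let
\[
B_j'=\Big\{\vt\in B_j:\ \eps_j^2\sum_{s\notin S_0}\theta_s\vt_s/v_s\ge\tau_j/3\Big\}.
\]
The sum has independent terms in $[0,1]$ and mean $\frac23\ip\theta\vt$. By Chernoff's bound and $\eps_j\le1/8$, a fixed $\vt\in B_j$ lies outside $B_j'$ with probability at most $e^{-\ip\theta\vt/12}\le e^{-\tau_j}$. By Markov's inequality and a union bound, with probability at least $1-Ce^{-t/2}$ we have $\mu_j(B_j')\ge e^{-2\tau_j}/2$ for all $j$.

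From now on, condition on $S_0$ and its features, and assume this event and that of Lemma \ref{lem:comp}. The remaining indices fall in $S_1$ or $S_2$ by independent fair coins. By (M1), (M2) and Lemma \ref{lem:probe}(i), for $s\notin S_0$,
\begin{equation}\label{eq:mom}
\E V_s=\theta_s\nu(\psi),\qquad\eps_j^2v_s/16\le\E V_s^2\le\eps_j^2v_s/4.
\end{equation}

\emph{Step 2: a strongly correlated test function is accepted.} Fix a pair $(j,\psi)$ with $\nu(\psi)\ge400\eps_j^2$, and write $\tau=\tau_j\ge2$. We show that it is accepted with probability at least $1-4e^{-\tau}$.

Let $A(\vt)$ be the product of the factors of $M_n(\vt)$ with clean index. Given that $s$ is clean, $V_s$ has mean $\nu(\psi)$ and second moment at most $\eps_j^2/4$. Since $(1+z)^{-1}\le1-z+2z^2$ for $z\ge-1/2$, the reciprocal of its factor has conditional mean at most $1-399\eps_j^2\vt_s/v_s$. An index outside $S_0$ is clean and in $S_1$ with probability $\theta_s/2$. Hence, for $\vt\in B_j'$,
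\[
\E A(\vt)^{-1}\le\exp\Big(-\frac{399}2\eps_j^2\sum_{s\notin S_0}\frac{\theta_s\vt_s}{v_s}\Big)\le e^{-61\tau}.
\]
Two applications of Markov's inequality show that, with probability at least $1-2e^{-\tau}$, the set $B''=\{\vt\in B_j':A(\vt)\ge e^{60\tau}\}$ has $\mu_j(B'')\ge e^{-2\tau}/4\ge e^{-3\tau}$.

Put $c_s(\vt)=\vt_s|V_s|/v_s$ if $s\in S_1$ is not clean, and $c_s(\vt)=0$ otherwise. By independence, \eqref{eq:elem} and \eqref{eq:mom},
\[
\E\iint e^{\frac94c(\vt)\cdot c(\vt')}d\mu_j\,d\mu_j\le\iint e^{\eps_j^2\ip{\vt}{\vt'}}d\mu_j\,d\mu_j\le e^{2\tau}.
\]
So the double integral on the left is at most $e^{3\tau}$ with probability at least $1-e^{-\tau}$.

Condition on the split, the set of clean indices, the clean $V_s$, and the absolute values of the other $V_s$. This determines $B''$ and $c(\cdot)$. By (M1), the signs of the nonzero $V_s$ that are not clean remain independent and uniform. On the two events above, $M\ge e^{57\tau}Z$, where $Z$ is as in Lemma \ref{lem:neg} for the image of $\mu_j(\cdot\mid B'')$ under $c(\cdot)$. The corresponding $\Xi$ is at most $e^{6\tau}e^{3\tau}$. The lemma and Markov's inequality give $Z\ge e^{-37\tau}$ with conditional probability at least $1-e^{-\tau}$. Then $M\ge e^{20\tau}\ge e^{10t_j}$.

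\emph{Step 3: accepted pairs have useful stakes.} For any pair $(j,\psi)$, put
\[
\kappa=\sum_{s\in S_2}w_s\theta_s,\qquad Q=\sum_{s\in S_2}w_s^2v_s,\qquad\bar\nu=\max\{\nu(\psi),0\}.
\]
We claim that
\begin{equation}\label{eq:super}
\E\Big[\sqrt M\exp\big(\eps_j^2Q/512-\bar\nu\kappa\big)\Big]\le1.
\end{equation}
Reveal the indices outside $S_0$ in order. The stake $w_s$ is determined before index $s$ and its coin are revealed. Put $\alpha=\eps_j^2w_s^2v_s/512$ and $\beta=\bar\nu w_s\theta_s$, both in $[0,1]$. If $s\in S_1$, the new factor in \eqref{eq:super} is $\sqrt{1+w_sV_s}$. Since $\sqrt{1+z}\le1+z/2-z^2/16$ for $|z|\le1/2$, its mean is at most $1+\beta/2-2\alpha$ by \eqref{eq:mom}. If $s\in S_2$, the new factor is
\[
e^{\alpha-\beta}\le(1+2\alpha)(1-\beta/2)\le1+2\alpha-\beta/2.
\]
The two bounds average to $1$, which proves \eqref{eq:super}.

By Markov's inequality and $|D_j|\le e^{3t_j}$, with probability at least $1-\sum_je^{-t_j}$ every pair satisfies $\frac12\log M+\eps_j^2Q/512-\bar\nu\kappa\le4t_j$. Every accepted pair then satisfies
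\begin{equation}\label{eq:acc}
t_j+\eps_j^2Q/512\le\bar\nu\kappa.
\end{equation}

\emph{Step 4: the selected pair.} If no pair has $\nu(\psi)\ge400\eps_j^2$, then $\sup_\sG|\nu|\le C\eps$ by Lemma \ref{lem:probe}(ii). In that case \eqref{eq:main} holds for any weights, by letting its scalar tend to infinity.

Otherwise, let $j^*$ be the largest level containing such a pair. It is fixed under our conditioning on $S_0$ and its features. By Step 2, with probability at least $1-4e^{-t/2}$ a pair $(j,\psi)$ is selected and $j\ge j^*$. If $j<J$, then $\psi\in D_{j+1}$, and maximality of $j^*$ gives $\nu(\psi)<400\eps_{j+1}^2=1600\eps_j^2$. If $j=J$, then $\nu(\psi)\le\frac14\le1600\eps_j^2$ as well. Dividing \eqref{eq:acc} by $\eps_j^2$ yields
\[
t/\eps^2+Q/512\le1600\,\kappa .
\]
In particular $\kappa>0$, $t\le C\eps^2\kappa$, and $\sqrt{tQ}\le C\eps\kappa$.

Given the split, the signs $\xi_s$ and the observations in $S_0\cup S_1$, the weights are fixed and the observations in $S_2$ are independent with their original laws. Thus $\widehat\nu(g)$ has conditional mean $\kappa\nu(g)$, and $\sum_s\E(\widehat w_sW_s)^2\le\Lambda Q$. By Lemma \ref{lem:dev}, with conditional probability at least $1-e^{-t}$,
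\[
\sup_{g\in\sG}|\widehat\nu(g)-\kappa\nu(g)|\le C(\sqrt{tQ}+t)\le C\eps\kappa .
\]
The failure probabilities sum to at most $Ce^{-t/2}$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:known} and \ref{thm:main}}

Since $|\Yt-b_i|=1-b_i\Yt$, an observation from source $i$ satisfies
\begin{equation}\label{eq:abs}
\E\big[|\Yt-b_i|\ \big|\ X,Y\big]=1-b_i^2-b_i\theta_iY\le3v_i.
\end{equation}
For Theorem \ref{thm:known}, take $U_{ij}=(\theta_i/v_i)(\Yt_{ij}-b_i)$. Then $|U_{ij}|\le2$, $\sum\E U_{ij}g(X_{ij})=\|\theta\|^2\nu(g)$, and $\sum\E U_{ij}^2\le6\|\theta\|^2$. Apply Lemma \ref{lem:dev} with $t=4\log(e/\delta)$ to the first class in \eqref{eq:kclasses}. The odd part of the risk is estimated with error at most $CKRL\sqrt t/\|\theta\|$. Applied to the second class with $U_s=1$, the lemma bounds the error in the even part by $CKRL\sqrt{t/n}$. (For $t>n$ this bound is trivial.) Since $n\ge\|\theta\|^2$, the theorem follows.

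For Theorem \ref{thm:main}, independently set $W_{ij}=\Yt_{ij}$ with probability $|\Yt_{ij}-b_i|/2$, and $W_{ij}=0$ otherwise. Then $\E[W\mid X,Y]=\theta_iY/2$. A law on $\{-1,0,1\}$ with mean $\alpha y$, where $\alpha\ge0$ and $y=\pm1$, is the sum of $\alpha\delta_y$ and a nonnegative symmetric measure. Hence (M1) holds with mixing weights $\theta_i/2$. By \eqref{eq:abs}, (M2) holds with $\Lambda=3/2$. The radius in the master theorem is then $2r_\Theta$, and \eqref{eq:main} follows with $a_{ij}=\widehat w_{ij}W_{ij}$. For \eqref{eq:mainkernel}, apply \eqref{eq:main} with $\delta/2$ to the first class in \eqref{eq:kclasses}, treat the even part as above, and use \eqref{eq:scale}.

\subsection{Proof of Proposition \ref{prop:ex}}

(a) By Jensen's inequality, the energy of $\mu$ is at least $\exp(\lambda\|\int\vt\,d\mu\|^2)\ge\exp(\lambda\min_\Theta\|\theta\|^2)$. A point mass attains this value.

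(b) One of the $M$ sets has $\mu$-measure at least $1/M$. Restricting both integrals to it and using (a) gives $\Phi(\lambda)\ge\lambda\min_\Theta\|\theta\|^2-2\log M$.

(c) The integrand in \eqref{eq:radius} is nondecreasing in each coordinate, so it suffices to consider measures on the vectors $\theta_0\mathbf 1_A$ with $|A|=s$. The integrand is a positive semidefinite kernel, so the energy is convex in $\mu$. By symmetry the uniform measure is optimal. For independent uniform $A,A'$ and $z=n_0\theta_0^2r_\Theta(t)^2$,
\[
e^t=\E e^{z|A\cap A'|}=\sum_{j=0}^s(e^z-1)^j\binom sj^2\Big/\binom Nj.
\]
This is at most $e^{zs}$. It is also at most $\exp((e^z-1)s^2/N)$, since $\binom sj/\binom Nj\le(s/N)^j$. Thus $z\ge\max\{t/s,\log(1+Nt/s^2)\}$. Conversely, the term with $j=\min\{s,\lceil t\rceil\}$ is at least $((e^z-1)s^2/(eNj))^j$. As $j\le2t$ and $t/j\le1+t/s$, we get $e^z-1\le2e^{2+t/s}Nt/s^2$. Hence $z\le t/s+2e^2\log(1+Nt/s^2)$.

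\subsection{Proof of Theorem \ref{thm:lower}}

Let $t=m+\log(1/\delta)$ and take any $0<\eps\le\frac1{16}\min\{1,r_\Theta(t)\}$. Let $\mu$ attain $T:=\Phi(4\eps^2)$. By \eqref{eq:scale}, $T\le t/64$. Draw $\theta\sim\mu$ and, independently, $\sigma$ uniformly from $\{-1,1\}^m$. Let $X$ be uniform on the given points $x_1,\dots,x_m$, with $\E[Y\mid X=x_l]=\eps\sigma_l$. The learner's loss in correlation is $\eps(1-S)$, where $S=\frac1m\sum_l\sigma_l\widehat g(x_l)$. It suffices to show that $\PP(S\le1/2)>\delta$ under the resulting joint law $\PP$.

Generate the noise of source $i$ as follows. An observation is \emph{active} with probability $v_i$, and its label then equals $Y$ with probability $(1+\theta_i/v_i)/2$. Otherwise its label is the sign of $b_i$. This gives the required conditional mean $b_i+\theta_iY$. Let $\PP_0$ be the joint law with $\eps$ replaced by $0$. As laws of $\sigma$, the data and the set of active indices, $\PP$ has density
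\[
Z=\int\prod_{(i,j)\text{ active}}\Big(1+\frac{\eps\theta_i}{v_i}\,\sigma(X_{ij})\Yt_{ij}\Big)d\mu(\theta)
\]
with respect to $\PP_0$, where $\sigma(x_l)=\sigma_l$.

Under $\PP_0$, given the active set, the products $\sigma(X_{ij})\Yt_{ij}$ appearing here are independent uniform signs. Lemma \ref{lem:neg} applies conditionally. By \eqref{eq:elem},
\[
\E_0\Xi\le\iint\prod_i\big(1+4\eps^2\theta_i\theta_i'/v_i\big)^{n_i}d\mu\,d\mu\le e^T.
\]
Therefore $\E_0Z^2\le e^T$ and, by conditional Jensen, $\E_0Z^{-1/4}\le e^T$. For any event $A$, which may also involve the learner's randomization, Cauchy--Schwarz and H\"older's inequality give
\[
\PP(A)\le\big(e^T\PP_0(A)\big)^{1/2},\qquad\PP_0(A)=\E_0\big[(\mathbf 1_AZ)^{1/5}Z^{-1/5}\big]\le\PP(A)^{1/5}e^{4T/5}.
\]
Under $\PP_0$, the output $\widehat g$ is independent of $\sigma$. So $\PP_0(S\le1/2)\ge1/2$ by symmetry, and $\PP_0(S>1/2)\le e^{-m/8}$ by Hoeffding's inequality.

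If $m\le\log(1/\delta)$, then $4T\le\frac18\log(1/\delta)$, and $\PP(S\le1/2)\ge\delta^{1/8}/32>\delta$. If $m>\log(1/\delta)$, then $m>4$ and $T\le m/32$, so $\PP(S>1/2)\le e^{-3m/64}<0.83<1-\delta$. Choosing the largest permitted $\eps$ completes the proof.

\subsection{Proofs of Theorems \ref{thm:ber} and \ref{thm:llp}}

For Theorem \ref{thm:ber}, form $\lfloor n_i/2\rfloor\ge n_i/3$ disjoint pairs $(X,\Yt),(X',\Yt')$ from source $i$. Treat each as one observation, with feature $(X,X')$ and label $W=(\Yt-\Yt')/2$. Then
\[
\E[W\mid X,X',Y,Y']=(1-\rho_i^+-\rho_i^-)(Y-Y')/2 .
\]
Thus (M1) holds with mixing weight $\theta_i/2$ and clean distribution
\[
\tfrac12\big(P_+\otimes P_-\otimes\delta_1+P_-\otimes P_+\otimes\delta_{-1}\big).
\]
Under this distribution, the function $(x,x')\mapsto(g(x)-g(x'))/2$ has correlation $\nu_\pm(g)$. These functions form a class of complexity $d$. Each observed feature law is a mixture of the four products $P_y\otimes P_{y'}$ with weights at least $p^2$, so (M2) holds with $v_s=1$ and $\Lambda=p^{-2}$. The new inner product of two profiles is at least $1/12$ of \eqref{eq:ip}, so the new radius is at most $\sqrt{12}\,r_\Theta$. Apply Theorem \ref{thm:master}.

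For Theorem \ref{thm:llp}, let $W$ be the sign of the bag. The law of $(X,W)$ in pair $i$ is
\[
\theta_i\cdot\tfrac12\big(P_+\otimes\delta_1+P_-\otimes\delta_{-1}\big)+\big(\gamma_i^-P_++(1-\gamma_i^+)P_-\big)\otimes\tfrac12(\delta_1+\delta_{-1}).
\]
This is (M1), with correlation $\nu_\pm$. Since $\bar P\ge p(P_++P_-)$, (M2) holds with $\Lambda=1/p$, and Theorem \ref{thm:master} applies.

For the lower bounds, repeat the proof of Theorem \ref{thm:lower} with $b_i=0$ and with $m'=\lfloor m/2\rfloor$ pairs of points $x_l,x_l'$, setting $\E[Y\mid x_l]=-\E[Y\mid x_l']=\eps\sigma_l$. Now $S=\frac1{m'}\sum_l\sigma_l(\widehat g(x_l)-\widehat g(x_l'))/2$, and the argument is otherwise unchanged. The class prior is $1/2$, so $\nu_\pm=\nu$. These distributions belong to the model of Sec.~\ref{sec:ber} with $\pi_i=1/2$, and to that of Sec.~\ref{sec:llp} with $\gamma_i^\pm=(1\pm\theta_i)/2$.

\subsection{Proof of Theorem \ref{thm:cons}}

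Suppose $r_{\Theta_l}(1)\to0$. Enumerate the classifiers whose positive set is a finite union of dyadic cubes. For every $P$, the infimum of their risks is the Bayes risk. Choose integers $m_l\to\infty$ with $\sqrt{m_l}\,r_{\Theta_l}(1)\to0$, and apply Corollary \ref{cor:vc} to the first $m_l$ classifiers with $\delta=e^{-m_l}$. By \eqref{eq:scale}, the bound on the excess risk tends to zero.

Conversely, suppose $r_{\Theta_l}(1)\ge r_0$ along a subsequence, where $0<r_0\le1$. Use the proof of Theorem \ref{thm:lower} with $m=1$, $\delta=1/64$ and $\eps=r_0/16$. Its two clean distributions do not depend on $l$. For one of them, and for infinitely many $l$, some $\theta\in\Theta_l$ gives excess 0-1 risk at least $\eps/4$ with probability greater than $1/64$.

\end{document}
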